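\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf FINITE SIZE EFFECTS SINGLE OUT THE DERRIDA MODEL\\
AMONG HAMILTONIANS WITH GAUSSIAN COUPLINGS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Gaussian fields with levels of equal variance, dilute Ising
Hamiltonians with Gaussian couplings, and spherical codes. Nothing is assumed
about the correlations between the levels. We prove that on the energy scale
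of the ground state of Derrida's model the overlap has only two limiting
values, and that every limit of the level process is a mixture of decorated
Poisson processes. Hence, if the ground state energy agrees with Derrida's up
to $O(1)$, the whole spin-glass phase has one step of replica symmetry
breaking, with Derrida's Poisson--Dirichlet weights. For the Gaussian channel
with words of equal energy we find the least error probability of decoding
into a list of fixed size, up to a factor $1+o(1)$, between the critical rate
and the capacity. Every code that attains it has Poisson level statistics.
Couplings $\pm1$ are not covered.
\end{abstract}

\section{Introduction}

In Derrida's random energy model (REM) \cite{D} the energy levels are
independent. Its low temperature phase is the standard example of one-step
replica symmetry breaking \cite{GM}, and Sourlas \cite{So} read it as an
error-correcting code. Allakhverdyan and Saakian \cite{AS} computed the finite
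size effects of the dilute version, with the correlations between levels
neglected. They found a term $-(\beta/2\beta_c)\ln N$ in the spin-glass phase.
In the ferromagnetic phase, near the critical connectivity, they found the
best error exponent that information theory allows.

Here we take up the converse question. If some Hamiltonian has these extremal
finite size effects, must its low levels be those of the REM? We show that
they must, up to a random shift and the replacement of single levels by narrow
valleys.

Let there be $M\to\infty$ configurations. Configuration $i$ has a rescaled
level $\xi_i$, large when its energy is low, and two configurations have an
overlap $q_{ij}$. We treat three families.

\medskip\noindent
{\bf (D) Dilute Ising Hamiltonians.} Let $M=2^N$, let $Z=\alpha N$ with
$\alpha>1$ fixed, and let
\begin{equation}
H(\sigma)=-\sum_{r=1}^Z J_r\,x_r(\sigma),\qquad
q_{\sigma\sigma'}=\frac1Z\sum_{r=1}^Z x_r(\sigma)x_r(\sigma').
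\end{equation}
The $J_r$ are independent standard Gaussians. The $x_r$ are arbitrary
functions with values $\pm1$, for example products of spins. Define $\beta_c$ by
$\alpha\E[\beta_cJ\tanh\beta_cJ-\ln\cosh\beta_cJ]=\ln2$, and put
\begin{equation}\label{xiD}
\xi_\sigma=-\beta_cH(\sigma)-N\ln2-\sum_r\ln\cosh\beta_cJ_r
+\tfrac12\ln(2\pi vZ),\qquad q_0=\E\tanh^2\beta_cJ .
\end{equation}
The constant $v=v(\alpha)$ is given in Appendix A.

\medskip\noindent
{\bf (G) Gaussian fields (full connectivity).} Let $X_1,\dots,X_M$ be jointly
Gaussian, centred and of variance one, with an arbitrary correlation matrix
$q_{ij}$. Put $q_0=0$, $\omega(u)=\PP(X_i\ge u)$, and
\begin{equation}\label{xiG}
\xi_i=h(X_i-c),\qquad M\omega(c)=1,\qquad h=-\omega'(c)/\omega(c).
\end{equation}

\noindent
{\bf (S) Spherical codes.} Let $x_1,\dots,x_M$ be arbitrary unit vectors in
$\mathbb R^Z$, with $Z^{-1}\ln M\to R\in(0,\infty)$, and let $y$ be uniform
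on the unit sphere. Put $X_i=\ip{x_i}{y}$, $q_{ij}=\ip{x_i}{x_j}$ and
$q_0=1-e^{-2R}$. Define $\omega$ and $\xi_i$ as in (G).

\medskip
In each case $\xi=O(1)$ is the scale of the ground state of the corresponding
REM, logarithmic term included. Write $\cN(x)=\#\{i:\xi_i\ge x\}$. We use only
the following two properties, which are checked in Appendix A.

\begin{itemize}
\item[(A)] $\E\cN(x)\to e^{-x}$, and $\E\cN(x)\le Ce^{-x}$ for all $x$ and $M$.
\item[(R)] For each fixed $T>0$ there are an exchangeable pair $(\xi^0,\xi)$
of copies of the levels, random unit vectors $V_i$, and a standard Gaussian
vector $G$ independent of $(\xi^0,V)$, such that
\begin{equation}\label{R}
\xi_i=\xi_i^0-\tfrac T2+\sqrt T\ip{V_i}{G}+o(1),\qquad
q_{ij}=q_0+(1-q_0)\ip{V_i}{V_j}+o(1).
\end{equation}
The errors tend to zero in probability, uniformly over the indices whose
$\xi^0$ lies in a given bounded interval.
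\end{itemize}

\begin{theorem}\label{T1}
Take any sequence of systems of type (D), (G) or (S). For every $x$ and
$\eps>0$,
\[
\PP\bigl(\exists\, i,j:\ \xi_i,\xi_j\ge x,\ |q_{ij}-q_0|>\eps,\
q_{ij}<1-\eps\bigr)\to0 .
\]
\end{theorem}

The {\em valley} of $i$ is the set $\{j:q_{ij}>(1+q_0)/2\}$. Call $i$ a
{\em leader} if it has the largest $\xi$ in its valley, ties being broken by
the index. Its {\em decoration} $\Delta_i$ is the decreasing list of the
differences $\xi_j-\xi_i$ over its valley, continued by $-\infty$.
Decorations belong to the space $\cD$ of sequences
$0=\Delta(1)\ge\Delta(2)\ge\dots\ge-\infty$, which is compact in the product
topology.

\begin{theorem}\label{T2}
Every such sequence has a subsequence along which the points
$(\xi_i,\Delta_i)$ of the leaders converge in law, vaguely on
$\mathbb R\times\cD$, to a limit of the following form. There is a random
finite measure $Q$ on $\cD$ with
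\begin{equation}\label{EQ}
\E\int\sum_l e^{\Delta(l)}\,Q(d\Delta)\le1,
\end{equation}
and given $Q$ the limit is a Poisson process of intensity
$e^{-x}dx\,Q(d\Delta)$.
\end{theorem}

Both features of $Q$ are needed. Repeated configurations give decorations,
and in (G) a common correlation of order $1/\ln M$ makes $Q$ random. The
consequences for the two low temperature phases are Corollaries \ref{C1} and
\ref{C2}.

The limit theorems of this kind known to me rest on hypotheses about the
correlations. Berman \cite{Be} obtained the extremal law of independent
variables, Mittal and Ylvisaker \cite{MY} obtained mixtures, and Hsing,
H\"usler and Reiss \cite{HHR} obtained clusters. Systems invariant under a
random displacement like (\ref{R}) were classified for independent increments
in \cite{Li,RA}. Arguin and Aizenman \cite{AA} treated finitely many overlap
values under a stronger invariance.

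For arbitrary Gaussian fields, Chatterjee \cite{Ch} and Ding, Eldan and Zhai
\cite{DEZ} derived chaos and the existence of many nearly orthogonal peaks
from superconcentration. Mulgund \cite{Mu} proved that the maximum is
stochastically below the independent one whenever
$q-\mathbf 1\mathbf 1^{\sf T}/M$ is positive semidefinite. Hoehner and Kur
\cite{HK} proved a bound of the same type for antipodal caps with
$\ln M=o(\sqrt Z)$. These results do not exclude intermediate overlaps or
identify the limits.

\section{Absence of intermediate overlaps}

We first pass to an exactly Gaussian system. For every $x$,
\begin{equation}\label{loc}
\lim_{T\to\infty}\limsup_{M\to\infty}
\PP\bigl(\exists i:\ \xi_i\ge x,\ |\xi_i^0+T/2|>T^{2/3}\bigr)=0 .
\end{equation}
To see this, exchange $\xi$ and $\xi^0$. By (A) and (R) the upper limit is,
for large $T$, at most $e^{-T^{2/3}/2}+2e^{-x}\bar\Phi(T^{1/6}/3)$. Here
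$\Phi=1-\bar\Phi$ is the normal distribution function.

Keep the indices with $|\xi_i^0+T/2|\le T^{2/3}$, and drop the errors in
(\ref{R}). The mean number of the new levels above $x$ has upper limit at most
$\int e^{-u}\bar\Phi((x-u+T/2)/\sqrt T)\,du=e^{-x}$. Now let $T\to\infty$
slowly with $M$. After a constant shift of all levels, Theorem \ref{T1}
reduces to the following statement.

\begin{proposition}\label{P}
Consider a sequence of finite systems $\xi_i=\mu_i+\ip{V_i}{B_T}$ with
$T\to\infty$. Here $B$ is a standard Brownian motion independent of
$(\mu,V)$, the $V_i$ are unit vectors, and $|\mu_i+T|\le2T^{2/3}$. Suppose that
$\limsup\E\cN(x)\le C_0e^{-x}$ for every $x$. Put $\rho_{ij}=\ip{V_i}{V_j}$
and fix $0<\eps<1/2$. Then, with probability tending to one, no two levels
$\xi_i,\xi_j\ge0$ have $\rho_{ij}\le-\eps$ or $\eps\le\rho_{ij}\le1-\eps$.
\end{proposition}

Negative correlations are easy. Given $(\mu,V)$, each level is positive with
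probability $e^{-T/2+o(T)}$. So with high probability there are at most
$e^{T+o(T)}$ pairs of indices. A pair with $\rho_{ij}\le-\eps$ has
$\xi_i+\xi_j\ge0$ with probability at most $e^{-T/(1-\eps)+o(T)}$, and the
union bound applies.

Call $j$ and $k$ {\em partners} if $\eps\le\rho_{jk}\le1-\eps$. Suppose that,
along a subsequence, two partners are both above $0$ with probability at least
$3b>0$. We shall show that passing from $j$ to a typical partner $k$
multiplies the correlation with a third configuration by $\rho_{jk}$, and that
it enlarges small sets of configurations. This produces pairs on ever weaker
scales of correlation, with no loss of weight from one scale to the next. In
the end there are more pairs than the bound on $\E\cN(x)$ permits.

\subsection{Notation and pruning}

Let $\cF_t$ be generated by $(\mu,V)$ and by $B$ up to time $T-t$. We call $t$
the {\em horizon} and write $\PP_t$ for the conditional probability. Under
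$\PP_t$ we have $\xi_j=\xi_j^t+\ip{V_j}{G}$, where
$\xi_j^t=\mu_j+\ip{V_j}{B_{T-t}}$ is fixed and $G\sim N(0,tI)$. Put
\[
p_j=p_j^t=\PP_t(\xi_j\ge0),\qquad p(A)=\sum_{j\in A}p_j,\qquad
\eta_{jk}=\xi_k-\rho_{jk}\xi_j .
\]
Let $f_j(A)$ be the maximum of $\eta_{jk}$ over the partners $k\in A$ of $j$,
with $\max\emptyset=-\infty$. It is a convex function of $G$, and it is
independent of $\xi_j$ under $\PP_t$.

We may assume $C_0\ge1$. Fix
\[
a=\eps/2,\qquad \zeta=\eps^2/100,\qquad \delta=b/C_0 .
\]
If $|\xi_j^t+t|\le\zeta t$ and $t$ is large, the usual estimates of $\bar\Phi$
and its log-concavity give
\begin{equation}\label{tail}
e^{-t}\le p_j\le e^{-t/4},\qquad
\PP_t(\xi_j\ge x)\le p_j\,e^{-x+2\zeta|x|}\quad(x\in\mathbb R).
\end{equation}

Let $Y=\sum_{n\ge0}\cN(n)$. It bounds both $\cN(0)$ and $\max_i\xi_i$. By
(\ref{tail}) with $t=T$ we have $\E Y\le2\E\cN(0)$. Pass to a subsequence on
which $Y$ converges in law. The limit has a finite mean, so there is an
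integer $L\ge1$ such that, for every fixed $L'$ and far enough along the
sequence,
\begin{equation}\label{L}
\PP(Y>L)\le b/200,\qquad \E[Y;\,L<Y\le L']\le b\delta/200 .
\end{equation}
Finally take $K$ large compared with all these constants, and put
\[
\ell=80K/\eps^2,\qquad S=\lceil e^{20\ell}\rceil,\qquad t_s=Ka^{-s},\qquad
I_s=(a^{s+1},a^s]\qquad(0\le s\le S).
\]
The limit $T\to\infty$ is taken at fixed $K$. The constants $c_1,c_2,p_*>0$
below do not depend on $K$ or $s$.

Start with the set of all indices and visit the horizons in the order
$t_S,\dots,t_0$. At horizon $t$ delete from the current set $\cC$, one at a
time and smallest index first, any $j$ that violates one of the conditions
\begin{itemize}
\item[(C1)] $|\xi_j^t+t|\le\zeta t$;
\item[(C2)] $\PP_t(Y>L\mid\xi_j\ge0)\le\delta/32$;
\item[(C3)] $\PP_t(f_j(\cC)\ge-L)\ge\delta$.
\end{itemize}
Let $\cC_s$ be the set left when no more can be deleted at horizon $t_s$. It
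is $\cF_{t_s}$-measurable, and $\cC_s\subset\cC_{s+1}$.

\begin{lemma}\label{core}
$\PP(\cC_0\ne\emptyset)\ge b$ for large $T$.
\end{lemma}

\begin{proof}
With probability at least $3b-b/200$ there are two partners with levels in
$[0,L]$. If $\cC_0$ is empty, one of them, say $j$, is deleted while the other
is still present. Then $0\le\xi_j\le L$, and $f_j(\cC)\ge-L$ for the set $\cC$
current at that moment. We bound the probability that such a $j$ exists,
according to the first condition it violates.

(C1). Given $\xi_j\in[0,L]$ and $(\mu,V)$, the variable $\xi_j^t$ is Gaussian,
with variance at most $t$ and mean within $L+o(1)$ of $-t$. The contribution
is at most $2\E\cN(0)\sum_se^{-\zeta^2t_s/8}\le b/10$.

(C2). Choose $L'$ so large that, outside an event of probability $b/10$, we
have $\PP_t(Y>L')\le\delta e^{-t}/64$ at all the horizons. Then, by
(\ref{tail}), an index that satisfies (C1) and violates (C2) has
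\[
p_j^t\le(64/\delta)\,\PP_t(\xi_j\ge0,\ L<Y\le L').
\]
Each index is deleted at most once, and deletion at $t$ is $\cF_t$-measurable.
Summing over $j$ and $t$ and using (\ref{L}), we get at most $b/10+b/3$.

(C3). By independence, $\PP_t(\xi_j\ge0,\ f_j(\cC)\ge-L)\le\delta p_j^t$ at
the moment of deletion. The same summation gives $\delta\E\cN(0)\le b+o(1)$.

The three bounds add up to less than $1.6\,b$.
\end{proof}

\subsection{Estimates at a fixed horizon}

In this subsection $t=t_s$ and $\cC=\cC_s$, and we condition on $\cF_t$. For
$A\subset\cC$, condition (C2) gives
$p(A)\le2\sum_{j\in A}\PP_t(\xi_j\ge0,\ Y\le L)$. Also, $\xi_j\ge0$ and
$f_j(\cC)>L$ together imply $Y>L$. Therefore
\begin{equation}\label{cons}
p(\cC)\le2L,\qquad
\PP_t\bigl(\max_A\xi\ge0\bigr)\ge\frac{p(A)}{2L},\qquad
\PP_t(f_j(\cC)>L)\le\frac\delta{32}\quad(j\in\cC).
\end{equation}

We use Ehrhard's inequality \cite{Eh} in this form: if $F$ is a convex
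function of a Gaussian vector, then $x\mapsto\Phi^{-1}(\PP(F\le x))$ is
concave. Its use for lower tails follows \cite{PV}.

\begin{lemma}\label{expand}
There is $p_*>0$ with the following properties. Let $A\subset\cC$ and
$p(A)=e^{-u^2/2}\le p_*$, with $u>0$.

(i) $\PP_t(\max_A\xi\ge-2u^2)\ge3/4$.

(ii) If $A'\subset\cC$ and $\PP_t(f_j(A')\ge-L)\ge\delta/2$ for all $j\in A$,
then $p(A')\ge p(A)^{1-\eps^2/2}$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\Phi^{-1}(\PP_t(\max_A\xi\le x))$. By (\ref{cons}) and
(\ref{tail}), as $u\to\infty$,
\[
\psi(0)\le u(1+o(1)),\qquad
\psi(\zeta u^2)\ge u\sqrt{1+2\zeta(1-2\zeta)}\,(1-o(1)).
\]
So $\psi(\zeta u^2)-\psi(0)\ge\zeta(1-4\zeta)u$ for large $u$. By concavity,
\begin{equation}\label{psi}
\psi(-\theta u^2)\le u\,[\,1+\zeta-\theta(1-4\zeta)\,]\qquad(\theta\ge0).
\end{equation}
The choice $\theta=2$ gives (i). The choice $\theta=\eps$ gives
\begin{equation}\label{topA}
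\PP_t\bigl(\max_A\xi\ge-\eps u^2\bigr)\ge
\exp\bigl\{-\tfrac12u^2[(1-\eps)^2+12\zeta]\bigr\}.
\end{equation}

For $j\in A$ the distribution function of $f_j(A')$ is continuous. It is at
most $1-\delta/2$ at $-L$ and at least $1-\delta/32$ at $L$. By concavity
again, $\PP_t(f_j(A')<-\zeta u^2)\le e^{-c_1u^4}$ for large $u$. By
independence and (\ref{tail}), the probability that some $j\in A$ has
$\xi_j\ge-\eps u^2$ and $f_j(A')<-\zeta u^2$ is at most $e^{u^2-c_1u^4}$.
This is less than half of the bound (\ref{topA}).

So with at least half that probability, some $k\in A'$ has
$\xi_k\ge-[\eps(1-\eps)+\zeta]u^2$. The union bound and (\ref{tail}) give
\[
p(A')\ge\tfrac12\exp\bigl\{-\tfrac12u^2
[(1-\eps)^2+2\eps(1-\eps)+16\zeta]\bigr\}.
\]
The square bracket equals $1-0.84\,\eps^2$, which proves (ii).
\end{proof}

Since $p_j\le e^{-K/4}$, any $A\subset\cC$ with $p(A)>p_*$ has a subset of
weight between $p_*/2$ and $p_*$. For large sets we apply the lemma to such a
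subset.

For $i,j\in\cC$, call $i$ {\em bad for} $j$ if, with $\PP_t$-probability at
least $\delta/2$, some partner $k\in\cC$ of $j$ satisfies
\begin{equation}\label{bad}
\eta_{jk}\ge-L,\qquad|\rho_{ik}-\rho_{ij}\rho_{jk}|>a^{s+2}=a^2K/t .
\end{equation}
The next lemma is a form of the principle that superconcentration implies
chaos \cite{Ch}. The use of an undetectable shift to raise a convex function
comes from \cite{EL}.

\begin{lemma}\label{chaos}
For every $j\in\cC$, the set $D$ of indices bad for $j$ has
$p(D)\le e^{-c_2K^2}$.
\end{lemma}

\begin{proof}
Regard $f=f_j(\cC)$ as a function of $G$, and let $\nu=N(0,tI)$. Choose
$i\in D$ with probability $p_i/p(D)$. Then choose $G$ from $\nu$ conditioned
on $\{\xi_i\ge0,\ Y\le L\}$. By (C2) and $\cN(0)\le Y$, the law of $G$ has
density at most $2L/p(D)$ with respect to $\nu$. Put
\[
G'=\varsigma\bigl(\sqrt\lambda\,G+\sqrt{1-\lambda}\,G''\bigr),\qquad
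\sqrt\lambda=\frac{5L}{a^2K},
\]
where $G''\sim\nu$ and the uniform sign $\varsigma$ are independent of
everything else.

By the Gaussian logarithmic Sobolev inequality \cite{Gr}, this smoothing
multiplies the relative entropy with respect to $\nu$ by at most $\lambda$.
The random sign does not increase it. Pinsker's inequality and (\ref{cons})
give
\begin{equation}\label{up}
\PP(f(G')>L)\le\frac\delta{32}+\sqrt{\frac\lambda2\ln\frac{2L}{p(D)}} .
\end{equation}

Now fix $i$. Dropping the condition $Y\le L$ changes the law of $G$ by at most
$\delta/32$ in total variation. After this $G=\chi V_i+G^\perp$, where
$\chi\ge t/2$ by (C1), and $G^\perp$ is an independent Gaussian vector
orthogonal to $V_i$. The vector $\sqrt\lambda\,G^\perp+\sqrt{1-\lambda}\,G''$
has variance $(1-\lambda)t$ along $V_i$ and $t$ in the other directions. Its
law is therefore within $\lambda$ of $\nu$. Thus the law of $G'$ is within
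$\delta/32+\lambda$ of that of
\[
G_0+\varsigma\sqrt\lambda\,\chi V_i,\qquad
G_0\sim\nu\ \text{independent of }(\varsigma,\chi).
\]
With probability at least $\delta/2$, some $k$ satisfies (\ref{bad}) at $G_0$.
The added vector changes $\eta_{jk}$ by
$\varsigma\sqrt\lambda\,\chi(\rho_{ik}-\rho_{ij}\rho_{jk})$. For one of the
two signs this exceeds $2L$. Hence
$\PP(f(G')>L)\ge\delta/4-\delta/32-\lambda$.

For large $K$ we have $\lambda\le\delta/16$. Comparison with (\ref{up}) then
gives $p(D)\le2L\exp(-\delta^2/(32\lambda))$.
\end{proof}

For an interval $I$ put
$m_s(I)=\sum_{i,j\in\cC}p_ip_j\,1\{\rho_{ij}\in I\}$, diagonal terms included.

\begin{lemma}\label{step}
Let $s<S$ and $e^{-K^{3/2}}\le w\le e^{-\ell}$. If $m_s(I_s)\ge w$, then
$m_s(I_{s+1})\ge e^{9K}w$.
\end{lemma}

\begin{proof}
Let $I=(a^{s+1},y]$ and $I'=(a^{s+2},(1-a)y]$. We first show that
\begin{equation}\label{claim}
m_s(I)\ge w\quad\Longrightarrow\quad m_s(I')\ge\tfrac14e^{10K}w .
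\end{equation}

Let $\mathcal R$ be the set of pairs in $\cC^2$ with $\rho_{ij}\in I$ in which
neither index is bad for the other. It is symmetric. By Lemma \ref{chaos} its
weight $\sum p_ip_j$ is at least $w-4Le^{-c_2K^2}\ge w/2$. Put
\[
\mathcal R_i=\{j:(i,j)\in\mathcal R\},\qquad
A_i'=\{k\in\cC:\rho_{ik}\in I'\},
\]
so that $m_s(I')=\sum_ip_i\,p(A_i')$.

Suppose that $\rho_{ij}\in I$, that $k$ is a partner of $j$, and that
$|\rho_{ik}-\rho_{ij}\rho_{jk}|\le a^{s+2}$. Then $\rho_{ik}\in I'$, because
$\eps=2a$. So (C3) gives $\PP_t(f_j(A_i')\ge-L)\ge\delta/2$ for
$j\in\mathcal R_i$. Thus Lemma \ref{expand}(ii) applies to $A_i'$ and any
subset of $\mathcal R_i$ of weight at most $p_*$.

Let $\mathcal H=\{i:p(\mathcal R_i)>e^{-\ell/4}\}$. For $i\in\mathcal H$ the
lemma gives $p(A_i')\ge e^{-\ell/4}$. If $p(\mathcal H)\ge e^{-\ell/4}$, then
$m_s(I')\ge e^{-\ell/2}$ and (\ref{claim}) holds.

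Otherwise put $A_i=\mathcal R_i$ for $i\notin\mathcal H$, and
$A_i=\mathcal R_i\cap\mathcal H$ for $i\in\mathcal H$. Every $A_i$ has weight
at most $e^{-\ell/4}$, so
\[
p(A_i')\ge e^{\eps^2\ell/8}p(A_i)=e^{10K}p(A_i).
\]
Each pair of $\mathcal R$ has been kept in at least one of its two orders.
Hence $\sum_ip_i\,p(A_i)\ge w/4$, and (\ref{claim}) follows.

Now apply (\ref{claim}) with $y=a^s$. Either $m_s(I_{s+1})\ge e^{10K}w/8$, and
we are done, or $m_s((a^{s+1},(1-a)y])\ge w$. In the second case repeat with
$(1-a)y$ in place of $y$. After finitely many repetitions the second case is
impossible, because the interval is empty.
\end{proof}

\subsection{Passing from scale to scale}

Let $i,j\in\cC_{s+1}$ and $\rho_{ij}\in I_{s+1}$. Write $t=t_s$ and
$t'=t_{s+1}$. Then $\E[p_i^tp_j^t\mid\cF_{t'}]$ is the probability that two
standard normals with correlation $\varrho=(1-a)\rho_{ij}$ exceed $z_i$ and
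$z_j$, where $\bar\Phi(z_i)=p_i^{t'}$. By (C1), $1\le z_i,z_j\le2\sqrt{t'}$.
Their joint density is at most
\[
\frac1{2\pi\sqrt{1-\varrho^2}}\exp\Bigl(-\frac{x^2+y^2}{2(1+\varrho)}\Bigr).
\]
Moreover $\bar\Phi(z/\sqrt{1+\varrho})\le e^{\varrho z^2}\bar\Phi(z)$ for
$z\ge1$, and $\varrho t'\le K$. Therefore
\[
\E[p_i^tp_j^t\mid\cF_{t'}]\le\sqrt{2/a}\;e^{8K}p_i^{t'}p_j^{t'}
\le e^{9K}p_i^{t'}p_j^{t'} .
\]
Since $\cC_s\subset\cC_{s+1}$, it follows that
\begin{equation}\label{evol}
m_{s+1}(I_{s+1})\ge e^{-9K}\,\E[m_s(I_{s+1})\mid\cF_{t_{s+1}}].
\end{equation}

Put $U_s=\min\{e^\ell m_s(I_s),1\}$. Lemma \ref{step} and (\ref{evol}) give
\[
U_{s+1}\ge\E\bigl[U_s\,1\{U_s\ge e^{\ell-K^{3/2}}\}\bigm|\cF_{t_{s+1}}\bigr],
\qquad\text{so}\qquad \E U_{s+1}\ge\E U_s-e^{\ell-K^{3/2}} .
\]
If $\cC_0$ is not empty, one diagonal term gives $m_0(I_0)\ge e^{-2K}$, and so
$U_0=1$. By Lemma \ref{core}, $\E U_0\ge b$. For large $K$ we have
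$Se^{\ell-K^{3/2}}\le b/2$. Hence $\E U_s\ge b/2$, and
\[
\PP\bigl(m_s(I_s)\ge e^{-2\ell}\bigr)\ge b/4\qquad(0\le s\le S).
\]

Work on this event, at horizon $t=t_s$, and put
$A_i=\{j\in\cC_s:\rho_{ij}\in I_s\}$. Since $p(\cC_s)\le2L$, the indices
$i\in\cC_s$ with $p(A_i)\ge e^{-3\ell}$ have total weight at least
$e^{-3\ell}$. For each of them, Lemma \ref{expand}(i) gives
$\PP_t(\max_{A_i}\xi\ge-12\ell)\ge3/4$.

Now $\xi_j=\eta_{ij}+\rho_{ij}\xi_i$, where $\rho_{ij}>0$ and the $\eta_{ij}$
are independent of $\xi_i$. So conditioning on $\xi_i\ge0$ can only increase
the last probability. Together with (C2) this gives
\[
\PP_t\bigl(\xi_i\ge0,\ Y\le L,\ \max_{A_i}\xi\ge-12\ell\bigr)\ge p_i/2 .
\]
The intervals $I_s$ are disjoint, so different $s$ yield different pairs
$(i,j)$. Summing over $i$ and $s$,
\[
\frac b8\,Se^{-3\ell}\le\E\bigl[\cN(0)\,\cN(-12\ell);\,Y\le L\bigr]
\le L\,(C_0+o(1))\,e^{12\ell}.
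\]
Since $S\ge e^{20\ell}$, this is false for large $K$. Proposition \ref{P} and
Theorem \ref{T1} are proved. \qed

\section{Derivation of the REM from an arbitrary Hamiltonian}

We prove Theorem \ref{T2}. With the intermediate overlaps removed, valleys
move rigidly and independently under (\ref{R}). We can then argue as in
\cite{Li,BL}.

Fix a continuous $\phi\ge0$ with compact support in $\mathbb R\times\cD$. Let
$\Xi(\phi)$ be the sum of $\phi(\xi_i,\Delta_i)$ over the leaders. By Theorem
\ref{T1}, with probability tending to one, membership in a valley is an
equivalence relation on the configurations above any fixed level. This holds
for both $\xi^0$ and $\xi$.

Fix $T$. By (R) and exchangeability, the levels that are bounded in one copy
are bounded in probability in the other. For these levels, (\ref{R}) and
Theorem \ref{T1} give $\ip{V_i}{V_j}\to1$ inside a valley and
$\ip{V_i}{V_j}\to0$ between valleys. In particular the increments
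$\xi_i-\xi_i^0$ agree inside a valley up to $o(1)$.

Let $\mathcal L$ be the set of leaders of $\xi^0$ with
$|\xi_i^0+T/2|\le T^{2/3}$, and put $\mu_i=\xi_i^0-T/2$. By (\ref{loc}) and
the uniform continuity of $\phi$,
\[
\Xi(\phi)-\sum_{i\in\mathcal L}
\phi\bigl(\mu_i+\sqrt T\ip{V_i}{G},\,\Delta_i^0\bigr)\to0
\]
in probability, as first $M\to\infty$ and then $T\to\infty$. For fixed $T$ the
size of $\mathcal L$ is tight. So the variables $\ip{V_i}{G}$ may be replaced
by independent standard normals.

Let $\varphi_T$ be the density of $N(0,T)$. For bounded $x$ and
$i\in\mathcal L$,
\[
\varphi_T(x-\mu_i)=\varphi_T(\mu_i)\,e^{-x}\,(1+O(T^{-1/3})),
\]
and $\varphi_T(\mu_i)\to0$ uniformly as $T\to\infty$. Define
$Q_{M,T}=\sum_{i\in\mathcal L}\varphi_T(\mu_i)\,\delta_{\Delta_i^0}$. By (A),
\[
\limsup_M\E Q_{M,T}(\cD)\le\int e^{-u}\varphi_T(u-T/2)\,du=1 .
\]
Taking the product over the independent normals, we obtain in the same double
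limit
\[
\E e^{-\Xi(\phi)}-\E\exp\Bigl\{-\iint\bigl(1-e^{-\phi(x,\Delta)}\bigr)
e^{-x}dx\,Q_{M,T}(d\Delta)\Bigr\}\to0 .
\]

Random measures of bounded mean mass on the compact space $\cD$ form a tight
family. Choose a subsequence of $M$ along which $Q_{M,T}$ converges in law to
some $Q_T$ for every integer $T$. Then choose a subsequence of $T$ along which
$Q_T$ converges in law to some $Q$. These choices do not depend on $\phi$. So
$\E e^{-\Xi(\phi)}$ tends to the Laplace functional of the process described
in Theorem \ref{T2}.

Denote the points of this process by $(z_k,\Delta_k)$. By (A), the count
$\cN(x)$ is tight and no level escapes to $+\infty$. So the set of all levels
converges jointly to $\{z_k+\Delta_k(l)\}$. The mean number of these points
above $0$ is the left side of (\ref{EQ}), and Fatou's lemma bounds it by $1$.
\qed

\section{Spin-glass phase}

Put $\mathcal Z_\gamma=\sum_ie^{\gamma\xi_i}$, and give configuration $i$ the
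Gibbs weight $e^{\gamma\xi_i}/\mathcal Z_\gamma$. In case (D) we have
$\gamma=\beta/\beta_c$, and
\begin{equation}\label{free}
\ln\sum_\sigma e^{-\beta H(\sigma)}=\frac\beta{\beta_c}
\Bigl[N\ln2+\sum_r\ln\cosh\beta_cJ_r\Bigr]
-\frac\beta{2\beta_c}\ln(2\pi v\alpha N)+\ln\mathcal Z_\gamma .
\end{equation}
The middle term is the logarithmic correction of \cite{D,AS}. Let
$\Gamma_1<\Gamma_2<\dots$ be the points of a Poisson process of rate one on
$(0,\infty)$. The Poisson--Dirichlet law $PD(1/\gamma)$ is the law of the
sequence $\Gamma_k^{-\gamma}/\sum_n\Gamma_n^{-\gamma}$.

\begin{corollary}\label{C1}
Take any sequence of type (D), (G) or (S), and let $\gamma>1$.

(i) Along the subsequence of Theorem \ref{T2},
\[
\PP(\max_i\xi_i\le x)\to\E e^{-We^{-x}},\qquad
\mathcal Z_\gamma\Rightarrow W_\gamma^{\,\gamma}\sum_k\Gamma_k^{-\gamma}.
\]
Here $W,W_\gamma\ge0$ have mean at most $1$, and $W_\gamma$ is independent of
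the $\Gamma_k$.

(ii) Suppose that $\max_i\xi_i$ is bounded below in probability. Then, along
the whole sequence, the ordered Gibbs weights of the leaders' valleys converge
in law, coordinatewise, to $PD(1/\gamma)$. The disorder-averaged law of the
overlap of two replicas converges to
\begin{equation}\label{Pq}
\gamma^{-1}\delta_{q_0}+(1-\gamma^{-1})\,\delta_1 .
\end{equation}
\end{corollary}

\begin{proof}
The law of the maximum follows from Theorem \ref{T2}, with $W=Q(\cD)$. By (A),
the levels below $-n$ contribute at most $C'e^{-(\gamma-1)n}$ to
$\mathcal Z_\gamma$ in the mean. So the unnormalized valley weights converge,
together with $\mathcal Z_\gamma$, to the numbers $e^{\gamma z_k}w_k$ and
their sum, where $w_k=\sum_le^{\gamma\Delta_k(l)}$.

Given $Q$, the points $z_k+\gamma^{-1}\ln w_k$ form a Poisson process of
intensity $W_\gamma e^{-x}dx$, where
\[
W\le W_\gamma=\int\Bigl(\sum_le^{\gamma\Delta(l)}\Bigr)^{1/\gamma}Q(d\Delta)
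\le\int\sum_le^{\Delta(l)}Q(d\Delta).
\]
With (\ref{EQ}) this proves (i).

Under the hypothesis of (ii), every subsequential limit has $W>0$ almost
surely. The factor $W_\gamma^{\,\gamma}$ then cancels in the normalized
weights, so the limit does not depend on the subsequence. For $PD(1/\gamma)$
the mean sum of the squared weights is $1-1/\gamma$. Theorem \ref{T1} now
gives (\ref{Pq}).
\end{proof}

The variables $W$ and $W_\gamma$ vanish together. So the hypothesis of (ii) is
equivalent to $\ln\mathcal Z_\gamma=O(1)$ in probability for a single
$\gamma>1$. Agreement with Derrida's finite size correction at one temperature
thus fixes the valley weights and the overlaps at all temperatures of the
phase.

\section{Ferromagnetic phase}

Let a spherical code be used on the Gaussian channel. The word
$\kappa\sqrt Z\,x_i$ is sent, with $\kappa>0$ fixed and $i$ uniform, and
standard Gaussian noise is added. For a fixed $d\ge1$, the best decoder into a
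list of $d$ words takes the $d$ lowest energy levels. Let $P_d$ be the
probability that the sent word is not in the list. For $d=1$ this is the
decoding error at zero temperature.

Given the word, the direction $y$ of the received vector has density $g(X_i)$
with respect to the uniform law. Here
$g(u)=\E\exp(\kappa\sqrt Z\,u|G|-\kappa^2Z/2)$, with $G$ standard Gaussian in
$\mathbb R^Z$. Put
\[
\chi(u)=\frac\kappa2\bigl(\kappa u+\sqrt{\kappa^2u^2+4}\bigr),\qquad
s(u)=\chi(u)\,\frac{1-u^2}{u},\qquad s=s(\sqrt{q_0}).
\]
The function $s(u)$ decreases on $(0,1)$. The value $s=1$ corresponds to the
capacity $R=\frac12\ln(1+\kappa^2)$. The value $s=d+1$ corresponds to the
critical rate for lists of size $d$.

\begin{corollary}\label{C2}
Let $1<s<d+1$. The minimum of $P_d$ over all spherical codes with $M$ words in
$\mathbb R^Z$ is
\begin{equation}\label{opt}
(1+o(1))\,\frac{\Gamma(d+1-s)}{(s-1)\,(d-1)!}\;\frac{g(c)}M .
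\end{equation}
If a sequence of codes attains (\ref{opt}), its levels $\xi_i$, for uniform
$y$, converge to the Poisson process of intensity $e^{-x}dx$.
\end{corollary}

\begin{proof}
Let $X_{(1)}\ge X_{(2)}\ge\dots$ be the ordered values, and let
$n(u)=\#\{i:X_i\ge u\}$. Then
\begin{equation}\label{Pd}
P_d=\frac1M\E\sum_{k>d}g(X_{(k)})
=\frac{M-d}M\,g(-1)+\frac1M\int_{-1}^1\E(n(u)-d)_+\,g'(u)\,du .
\end{equation}
The function $\ln g$ is convex and $\ln\omega$ is concave. So Laplace's method
gives, uniformly on $[-1,1]$ and on compact subsets of $[-1,1)$ respectively,
\begin{equation}\label{der}
Z^{-1}(\ln g)'(u)\to\chi(u),\qquad
-Z^{-1}(\ln\omega)'(u)\to u_+/(1-u^2).
\end{equation}
In the variable $x=h(u-c)$, the measure $g'(u)du/g(c)$ therefore has a density
that tends to $se^{sx}$.

{\em Lower bound.} Pass to a subsequence as in Theorem \ref{T2}, and let
$\cN_\infty$ be the limit in law of $\cN(x)$. By (A),
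\[
\E(\cN(x)-d)_+\to e^{-x}-\E\min(\cN_\infty,d).
\]
Given $Q$, we have $\cN_\infty=\sum_kk\,\Pi_k$. Here $\Pi_k$ counts the
valleys with exactly $k$ levels above $x$, and the $\Pi_k$ are independent
Poisson variables. By concavity, replacing $k\,\Pi_k$ with a sum of $k$
independent copies of $\Pi_k$ does not decrease $\E\min(\cN_\infty,d)$. The
increase is strict if $k\ge2$ and $\Pi_k$ has positive mean. After all these
replacements the variable is Poisson, with a random mean whose expectation is
at most $e^{-x}$ by (\ref{EQ}).

The function $\lambda\mapsto\E\min({\rm Poi}(\lambda),d)$ is increasing and
strictly concave. So
\begin{equation}\label{cx}
\E\min(\cN_\infty,d)\le\E\min({\rm Poi}(e^{-x}),d).
\end{equation}
Equality holds only if $Q$ is almost surely the unit mass at
$(0,-\infty,-\infty,\dots)$. Fatou's lemma in (\ref{Pd}) gives
\begin{align*}
\liminf\frac{MP_d}{g(c)}&\ge\int se^{sx}\,\E({\rm Poi}(e^{-x})-d)_+\,dx
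=\sum_{k>d}\E\Gamma_k^{-s}\\
&=\sum_{k>d}\frac{\Gamma(k-s)}{\Gamma(k)}
=\frac{\Gamma(d+1-s)}{(s-1)(d-1)!}.
\end{align*}
If the codes attain this value, then every subsequential limit has equality in
(\ref{cx}) for almost every $x$. This proves the last assertion.

{\em Upper bound.} Average (\ref{Pd}) over codes with independent uniform
words. Then $n(u)$ is binomial, and
$\E(n(u)-d)_+\le\min\{M\omega(u),(M\omega(u))^{d+1}\}$. Recall that $1<s<d+1$
and that $s(u)$ decreases. By (\ref{der}) and the monotonicity of
$-(\ln\omega)'$, there is $\eta>0$ with
\[
(\ln(g\omega))'\ge\eta Z\ \text{ on }[-1,c],\qquad
(\ln(g\omega^{d+1}))'\le-\eta Z\ \text{ on }[c,1).
\]
So the first term of (\ref{Pd}) is $o(g(c)/M)$. The rescaled integrand is
bounded by a function that decays exponentially in $|x|$. Dominated
convergence gives (\ref{opt}) for the average, and hence for some code.
\end{proof}

For $d=1$, Shannon \cite{Sh} found the order of the minimum. His cone-packing
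bound is smaller than (\ref{opt}) by the factor $\Gamma(2-s)$. The
corresponding gap at fixed error probability is studied in \cite{Gap}. The
lower bound for $d=1$ involves only the law of the ground state, like the
inequalities of \cite{Mu,HK}. The case of lists and the statement about all
optimal codes use the whole level process.

\section{Summary}

For Gaussian or spherical couplings we have found the general form of the
level statistics on Derrida's energy scale, whatever the correlations. The
levels form rigid valleys of overlap one. Given a random intensity, the
valleys are Poisson distributed, and their mutual overlap is $q_0$. A
Hamiltonian whose ground state reaches this scale has the valley weights and
the overlap law of the REM throughout the spin-glass phase. Between the
critical rate and the capacity, an asymptotically optimal spherical code has
the level statistics of the REM.

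When the ground state does not reach Derrida's scale, we have $Q=0$ and the
theorems say nothing about the Gibbs measure. No rate of convergence is
obtained, and rates below the critical one are not treated.

Lemmas \ref{expand} and \ref{chaos} use Gaussian convexity and continuous
shifts of the couplings. I have not found substitutes for them for couplings
$\pm1$ at finite connectivity, the case of \cite{AS}. Whether Theorem
\ref{T1} holds there is left open.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we check (A) and (R) for the three families. Once (A) is known, the
number of levels in a bounded interval is tight. This gives the uniformity
required in (R).

\medskip\noindent
{\bf (G).} We have $\E\cN(x)=\omega(c+x/h)/\omega(c)$. This is at most
$e^{-x}$ by log-concavity, and it tends to $e^{-x}$. Write $X_i=\ip{V_i}{J}$
with $J$ standard Gaussian and $\ip{V_i}{V_j}=q_{ij}$. Take
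\begin{equation}\label{OU}
J=\sqrt{1-\tau^2}\,J^0+\tau G
\end{equation}
with $h^2\tau^2=T$. The pair $(J^0,J)$ is exchangeable. Since
$h\sim c\to\infty$, we obtain (\ref{R}).

\medskip\noindent
{\bf (S).} The density of $X_i$ is proportional to $(1-u^2)^{(Z-3)/2}$, which
is log-concave. We have $c^2\to q_0$ and $h\sim Zc/(1-c^2)$. So (A) follows as
before.

Let $y^0$ be uniform, and let $G^\perp$ be the projection of $G$ orthogonal to
$y^0$. Let $y$ be the direction of $y^0+\tau G^\perp$, where
$h^2\tau^2(1-c^2)=T$. The law of $(y^0,y)$ is invariant under orthogonal maps,
so the pair is exchangeable. Let $V_i$ be the direction of the component of
$x_i$ orthogonal to $y^0$. Then
\[
X_i=\frac{X_i^0+\tau\sqrt{1-(X_i^0)^2}\,\ip{V_i}{G}}
{\sqrt{1+\tau^2|G^\perp|^2}} .
\]
For bounded $\xi_i^0$ we have $X_i^0=c+O(1/Z)$. Also
$hc\,\tau^2|G^\perp|^2\to T$ in probability. This gives the first relation in
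(\ref{R}). The second follows by splitting $\ip{x_i}{x_j}$ along $y^0$ and its
orthogonal complement.

\medskip\noindent
{\bf (D).} Write $x_i\in\{\pm1\}^Z$ for the word of configuration $i$, and put
\[
\Lambda_i=\sum_r\bigl[\beta_cx_{ir}J_r-\ln\cosh\beta_cJ_r\bigr].
\]
Then $d\PP^{(i)}=e^{\Lambda_i}d\PP$ defines a probability measure. Under it
the terms of $\Lambda_i$ are independent, identically distributed and
non-lattice. Let $v$ be their variance. By the choice of $\beta_c$, the mean
of $\Lambda_i$ is $N\ln2$. From (\ref{xiD}),
\begin{equation}\label{tilt}
M\,d\PP=\sqrt{2\pi vZ}\;e^{-\xi_i}\,d\PP^{(i)} .
\end{equation}
Stone's local limit theorem \cite{St} shows that
$\sqrt{2\pi vZ}\,\PP^{(i)}(\xi_i\in I)$ tends to the length of $I$ for each
bounded interval $I$. It also shows that this quantity is bounded uniformly
over intervals of length one. With (\ref{tilt}) this gives (A).

Use (\ref{OU}) with $\beta_c^2\tau^2Z(1-q_0)=T$, and put
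$m_r=\tanh\beta_cJ^0_r$. When $J^0$ has the law $\PP^{(i)}$, both
$\ip{x_i-m}{J^0}$ and $\ip{x_i-m}{m}$ are sums of $Z$ independent, identically
distributed, centred terms of finite variance. So each exceeds $\eps Z$ in
modulus with probability $O(1/Z)$. By (\ref{tilt}), the mean number of indices
with bounded $\xi_i^0$ for which this happens is $O(Z^{-1/2})$. Also
$|m|^2/Z\to q_0$. Hence, for the indices with bounded $\xi^0$,
\[
\ip{x_i-m}{J^0}=o(Z),\qquad\ip{x_i-m}{x_j-m}=Z\,(q_{ij}-q_0+o(1)).
\]
Let $V_i$ be the direction of $x_i-m$. This gives the second relation in
(\ref{R}). Taylor's formula gives
\[
\xi_i-\xi_i^0=\beta_c\ip{x_i-m}{J-J^0}
-\frac{\beta_c^2}2\sum_r(1-m_r^2)(J_r-J_r^0)^2
+O\Bigl(\sum_r|J_r-J_r^0|^3\Bigr).
\]
Up to errors that vanish in probability, the three terms are
$\sqrt T\ip{V_i}{G}$, $-T/2$ and $0$. This is the first relation in (\ref{R}).

\end{document}
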